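\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{As}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\N}{\mathcal N}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{SONAR: Asymptotically Optimal Detection of Timing Leaks in Recurrent Stateful Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timing measurements are taken on machines with memory. Each query alters caches and clock frequencies, and the background load drifts. The SILENT test of Dunsche et al.~\cite{silent} tolerates leaks below a threshold $\Delta$ and estimates its own sample size. However, it assumes stationary data and leaves open how many measurements the best possible test needs.

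We determine this number to first order as the false positive rate $\alpha$ tends to zero, for finitely many input classes and bounded integer timings. The result covers all \emph{recurrent} systems, which include strongly connected hidden finite-state machines and stationary $m$-dependent data. The answer is $\log(1/\alpha)/C_\Delta$ whenever a relative entropy rate $C_\Delta$ is positive, and this rate vanishes exactly when the steady state of the system has a negligible leak. One black-box test (1) has false positive rate at most $\alpha$ under arbitrary dependence and drift, provided the inputs move no timing by more than $\Delta$, (2) attains the above number, which no adaptive test beats even with full knowledge of the system, (3) keeps the optimal error exponent when the load switches among finitely many recurrent regimes at $o(n/\log n)$ unknown but fixed times in $n$ measurements, and (4) asymptotically reaches level $2^{-k}$ no later than any attack that tolerates delays of $\Delta$ recovers a $k$-bit key. The test enumerates experiments and is not intended as a practical tool.
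\end{abstract}

\section{Introduction}

Timing attacks have accompanied cryptographic software since Kocher's work~\cite{kocher}. Formal tools exclude them relative to a model of the hardware, and attacks such as Hertzbleed~\cite{hertzbleed} show that the model can be wrong. Measurements need no hardware model, but their guarantees are regarded as weak~\cite{jancar}.

\paragraph{Statistical Guarantees for Timing Measurements}
Dunsche et al.~\cite{silent} respond with SILENT, which tests whether the timing quantiles of two input classes differ by more than $\Delta$. They stress that each measurement changes the state of the machine, and model the effect as stationary $m$-dependent noise. We take their observation further. If inputs change the state, then the state can carry the leak, and the order of the inputs becomes part of the test.

\paragraph{Drift and Memory}
The authors of SILENT name non-stationarity as their open problem. Under a changing load, no earlier sample tells us what later samples should look like.
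\begin{quote}
\textbf{RQ1:} Can a test ignore leaks of size $\Delta$ and control its type-1 error without any assumption on dependence or stationarity?
\end{quote}
It can, if the null hypothesis says that changing the inputs never moves a timing by more than $\Delta$ (Theorem~\ref{thm:null}). For independent measurements, this is SILENT's hypothesis taken over all quantiles. Validity follows from randomization and a standard martingale argument. The real question is what it costs in power.

\paragraph{Sample Size}
A power calculation for one statistic does not tell us whether another statistic, or another input schedule, would do better.
\begin{quote}
\textbf{RQ2:} How many measurements does the best test need, and must it know the system?
\end{quote}
Our main result, Theorem~\ref{thm:main}, answers this for recurrent systems as $\alpha\to0$. Roughly, a system is recurrent if a burst of random inputs has a fixed positive chance of recreating any of its conditions. Each such system has a leakage rate $C_\Delta$. If $C_\Delta>0$, the optimal expected number of measurements is
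\[
(1+o(1))\,\frac{\log(1/\alpha)}{C_\Delta}.
\]
With a fixed fraction fewer, the power of every test tends to zero. A single test, which we call SONAR, attains the bound on all these systems. It neither sees nor resets their state. When the load changes at sufficiently rare, fixed times, it attains the time average of the rates.

\paragraph{Testers and Attackers}
Developers measure because they fear an attacker, who may understand the implementation better than they do.
\begin{quote}
\textbf{RQ3:} Can an informed attacker extract a secret faster than an uninformed tester can establish the leak?
\end{quote}
On recurrent systems, and to first order, the answer is no for every attack that tolerates delays of $\Delta$ (Theorem~\ref{thm:attack}). For $\Delta=0$ the best attack rate equals the tester's rate. On compact families of strongly connected finite-state machines, the test also yields an upper confidence bound on $C_\Delta$ once the sample is large enough (Theorem~\ref{thm:reverse}).

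\paragraph{High-Level Statistical Idea}
The lower bound comes from a negligible device that imitates the system at a likelihood cost of $C_\Delta$ per query. Matching it is harder, because $C_\Delta$ is defined from the most favourable hidden state. A good strategy may work only while it stays in step with that state, and the tester reaches the state only by luck. We show that a nearly optimal experiment must collect its evidence at constant speed, since no part of it can exceed speed $C_\Delta$. The tester can therefore guess that the state is right, monitor the evidence, and restart when it falls behind. Wrong guesses are cheap, and right ones are exploited for a long time.

\paragraph{Contributions}
\begin{itemize}
\item We find the first-order optimal sample size, as $\alpha\to0$, for detecting a leak above $\Delta$ in a recurrent system, over all adaptive input schedules.
\item We attain it with one test that is valid under arbitrary drift and tracks sparse, fixed changes among finitely many recurrent regimes.
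\item We characterize the recurrent systems with $C_\Delta=0$ and relate $C_\Delta$ to the cost of key recovery.
\end{itemize}

\paragraph{Artifacts}
This paper is mathematical and reports no measurements. The proofs are in Appendix~\ref{app:proofs}.

\section{Background}

Throughout, $\B$ is a finite set of input classes and $\T=\{0,\dots,R\}$ is the set of timings. Longer timings can be capped at $R$, which never increases a difference. Logarithms are natural.

\subsection{Devices and Sequential Tests}

\paragraph{Devices}
A \emph{transcript} is a finite sequence $x=(b_1,t_1)\cdots(b_n,t_n)$ of inputs and timings. A \emph{device} is a function $W\ge0$ on transcripts with $W(\emptyset)=1$ and $\sum_t W(x(b,t))=W(x)$ for all $x$ and $b$. Thus $W(x)$ is the probability of the timings in $x$ when the inputs in $x$ are submitted. After a transcript $h$ with $W(h)>0$, the device behaves as its \emph{continuation} $W_h(x)=W(hx)/W(h)$.

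A \emph{system} is a nonempty convex set of devices that is closed under continuation. It collects the conditions in which one implementation may be found.

\paragraph{Tests}
A \emph{strategy} $\pi$ chooses each input as a function of the earlier timings. We write $X^n$ for the transcript of the first $n$ queries and $\PP_{\pi,W}$ for its law. A \emph{test} draws coins independently of the device, follows a strategy determined by them, and reports a leak at a stopping time $\tau\le\infty$. This includes tests with a fixed sample size.

\paragraph{Martingale Bounds}
By Ville's inequality, a nonnegative supermartingale started at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$. By Azuma's inequality, a sum of martingale differences bounded in absolute value by $a_1,a_2,\dots$ exceeds $y>0$ with probability at most $\exp(-y^2/(2\sum_j a_j^2))$.

\subsection{Relevant Hypotheses for Stateful Systems}

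A \emph{response function} $v$ is a sequence of maps $v_i:\B^i\to\T$. It is \emph{$\Delta$-bounded} if $|v_i(b)-v_i(b')|\le\Delta$ for all $i$ and all $b,b'\in\B^i$.

\begin{defn}
A device is \emph{negligible} if it can be realized by drawing a random $\Delta$-bounded response function $v$ and answering query $i$ with $v_i(b_1,\dots,b_i)$. The set of these devices is $\N$. A test has \emph{level} $\alpha$ if $\PP(\tau<\infty)\le\alpha$ on every device in $\N$.
\end{defn}

The law of $v$ is unrestricted, so it may contain drift, dependence of any range, and bounded effects of all earlier inputs. The definition is a stateful form of the bounded non-interference of Chen, Feng and Dillig~\cite{themis}, and of the bounded nulls of randomization inference~\cite{caughey}.

We use four elementary facts.
\begin{enumerate}
\item $\N$ is a system. A continuation is obtained by conditioning $v$ and fixing its first arguments.
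\item $\N$ contains the device $U$ with independent uniform timings.
\item Running independent negligible devices on fixed consecutive intervals gives a negligible device.
\item $\N$ is compact under pointwise convergence, being a continuous image of the probability measures on a compact metric space. Its restriction $\N_n$ to $n$ queries is a polytope. By compactness, a device is negligible if its restriction lies in $\N_n$ for every $n$.
\end{enumerate}

\section{Shortcomings of Prior Work}

\begin{table}[t]
\centering\small
\caption{The closest results on testing. Optimality is to first order as $\alpha\to0$.}
\label{tab:prior}
\begin{tabular}{lp{4.3cm}ll}
\toprule
Work & Data model & Level & Optimal among\\
\midrule
SILENT~\cite{silent} & stationary, $m$-dependent & asymptotic & --\\
Ge, Liu~\cite{geliu} & non-stationary, weakly dependent & asymptotic & --\\
Sethi et al.~\cite{sethi} & observed finite Markov chain & exact & stopping rules\\
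Degenne, Serr\'e~\cite{degenne} & independent sources & exact & adaptive tests\\
SONAR & negligible devices against recurrent systems & exact & adaptive tests\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:prior} summarizes the comparison.

\paragraph{Bounded Type-1 Error}
Ge and Liu~\cite{geliu} construct time-uniform confidence bounds for means of non-stationary series and apply them to SILENT's web experiment. Their coverage is asymptotic and requires decaying dependence.

Without such assumptions the inputs must be random. Against a deterministic strategy, the timings of any device can be replayed by a device that ignores its inputs, so the power cannot exceed the level.

\paragraph{Optimal Sample Size}
Degenne and Serr\'e~\cite{degenne} determine the optimal rate for general nulls when the tester chooses among independent sources. Sethi et al.~\cite{sethi} treat Markov chains whose state is observed. Neither result covers a hidden state that is steered by the inputs, such as a cache.

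\section{Motivating Examples}\label{sec:examples}

Let $\B=\{0,1\}$ and let $\mu\in\T$ satisfy $\mu>\Delta$.

\paragraph{Delayed Leaks}
Suppose $t_i=\mu b_{i-1}$, with $b_0=0$. Under independent random inputs both classes have the same timing distribution, so all quantile differences vanish. Nevertheless, every input is revealed by the next timing. Our null excludes this device. For systems with memory it is deliberately stricter than a comparison of marginal distributions.

\paragraph{Throttling}
Suppose $t_i=\mu$ if the last $m\ge2$ inputs all equal $1$, and $t_i=0$ otherwise. This is a caricature of frequency scaling. A tester who alternates the classes sees nothing, and one who orders them at random sees a fraction $2^{-m}$ of slow answers. An attacker who can repeat a secret input $m$ times learns its class with certainty.

\section{SONAR: Relevant Hypothesis Tests with State}

We now define SONAR (Sequential Optimal Non-interference Analysis with Restarts).

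\paragraph{Leakage Rate}
For a system $\W$, put
\begin{equation}\label{eq:rate}
\begin{gathered}
D_n(\pi,W,V)=\E_{\pi,W}\log\frac{W(X^n)}{V(X^n)},\\
c_n=\inf_{V\in\N}\ \sup_{\pi,\;W\in\W}D_n(\pi,W,V),\qquad
C_\Delta(\W)=\lim_{n\to\infty}\frac{c_n}{n}.
\end{gathered}
\end{equation}
The sequence $c_n$ is subadditive (Lemma~\ref{lem:dual}), so the limit exists and equals $\inf_n c_n/n$. Taking $V=U$ shows $0\le C_\Delta\le\log|\T|$.

\paragraph{Restarts}
Fix an integer $g\ge1$. To \emph{shuffle} a device, draw $\gamma$ uniformly from $\{g,\dots,2g\}$, submit $\gamma$ independent uniform inputs, and discard the answers. The \emph{restart} $W^\sharp$ of $W$ is the following device. It answers its first $g$ queries with invented uniform timings, and forwards all later queries to $W$ after one shuffle. A tester can simulate $W^\sharp$ from access to $W$. By the facts above, the restart of a negligible device is negligible.

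\begin{As}[Recurrence]\label{as:rec}
There are $g\ge1$ and $\delta\in(0,1)$ such that, for all $W,W'\in\W$, all strategies $\pi$, and all events $E$ determined by finitely many queries,
\[
\PP_{\pi,W}(E)\ge1-\delta\quad\Longrightarrow\quad\PP_{\pi,(W')^\sharp}(E)\ge\delta.
\]
\end{As}

We call such a system \emph{recurrent}. Its memory need not fade: under suitable inputs, the initial state may matter forever.

To describe examples, let $(\xi_i)$ be a stationary sequence, the \emph{environment}. It is \emph{uniformly mixing} if $\varphi(g)\to0$. Here $\varphi(g)$ is the supremum of $|\PP(F\mid H)-\PP(F)|$ over all $n$, all events $H$ of positive probability determined by $(\xi_i)_{i\le n}$, and all events $F$ determined by $(\xi_i)_{i>n+g}$. A \emph{machine} has finitely many hidden states. In state $s$, it answers input $b$ at time $i$ with timing $t$ and moves to $s'$ with probability $Q(t,s'\mid s,b,\xi_i)$.

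\begin{prop}\label{prop:machines}
Consider a machine in a uniformly mixing environment, and let $p\in(0,1]$. Draw an edge $s\to s'$ if some input $b$ satisfies $\sum_tQ(t,s'\mid s,b,\xi)\ge p$ for all $\xi$. If this graph is strongly connected, then the convex hull of all continuations of the machine, from all initial states, is a recurrent system.
\end{prop}

Without an environment, this covers every strongly connected probabilistic finite-state machine. With one state and $\xi_i=(X_i,Y_i)$, where a query reveals the coordinate of its class, it covers stationary $m$-dependent timings as in~\cite{silent}.

\begin{As}[Changing load]\label{as:switch}
There are finitely many recurrent systems $\W^q$ and a deterministic sequence of regimes $q_1,q_2,\dots$. Call the maximal intervals on which $q_t$ is constant \emph{segments}. For each segment, with regime $q$, and each possible transcript $h$ ending just before it, $W_h$ agrees throughout the segment with some member of $\W^q$. The number $\kappa_n$ of segments meeting $\{1,\dots,n\}$ is $o(n/\log n)$.
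\end{As}

The tester knows neither the regimes nor the switching times. We write
\[
\Gamma_n=\sum_{t=1}^nC_\Delta(\W^{q_t}).
\]
A device in a single recurrent system satisfies Assumption~\ref{as:switch} with $\kappa_n=1$ and $\Gamma_n=nC_\Delta$.

\subsection{Algorithms}

A \emph{probe} is an adaptive experiment whose coins take finitely many values. It stops after a bounded number $N\ge1$ of measurements and returns a payoff $F>0$. We require $\E_VF\le1$ for every $V\in\N$, so that $F$ is an e-variable. The probe \emph{earns rate $r$} on $\W$ if
\begin{equation}\label{eq:earn}
\inf_{W\in\W}\E_W[\log F-rN]>0.
\end{equation}
Fix a list of all pairs consisting of a probe with rational coin probabilities and payoffs, and a rational \emph{claimed rate} $r>0$. The list is computable, since $\E_VF\le1$ need only be checked on finitely many response functions.

Algorithm~\ref{alg:sonar} follows the highest claim that has not yet failed in the current phase. We write $L_n$ for the value of $L$ after $n$ measurements if the loop is never stopped.

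\begin{algorithm}[t]
\caption{SONAR}\label{alg:sonar}
\begin{algorithmic}[1]
\REQUIRE classes $\B$, cap $R$, threshold $\Delta$, level $\alpha$
\STATE $L\gets0$.
\LOOP
\STATE Start a phase with index $i=\lceil(\log(t+3))^{1/3}\rceil$, where $t$ counts the measurements so far.
\STATE Sort the first $i$ list entries by decreasing claimed rate and select the first.
\FOR{each of $i^2$ blocks of $i$ measurements}
\STATE Repeat the selected probe with fresh coins while its maximal length fits into the block. Fill the rest with a fixed input.
\IF{the product of the payoffs is at least $e^{ri}$, for the claimed rate $r$}
\STATE The block passes: $L\gets L+ri-\log2$.
\ELSE
\STATE The block fails: $L\gets L-\log2$. Select the next entry, if any.
\ENDIF
\STATE If $L\ge\log(1/\alpha)$, report a leak.
\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The central step of the analysis is to show that the list contains probes that earn any rate below $C_\Delta$. They have the form of Algorithm~\ref{alg:probe}, with parameters supplied by Lemma~\ref{lem:probe}.

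\begin{algorithm}[t]
\caption{Restart probe}\label{alg:probe}
\begin{algorithmic}[1]
\REQUIRE distribution $\lambda$ on pairs $(\pi,W)$, statistics $f_k$, speed $\rho$, integers $d,w$
\STATE Draw a strategy and a guessed condition, $(\pi,W)\sim\lambda$.
\STATE Run $\pi$ on the restart of the real device.
\STATE At $k=w,2w,\dots,dw$, check whether $f_k(W,X^k)\ge e^{\rho k}$. Stop at the first failure, or after the last check.
\RETURN $F=e^{\rho Jw}/(d+1)$, where $J$ is the number of checks passed.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis under the Null Hypothesis}

\begin{thm}[Level]\label{thm:null}
For every negligible device and every $\alpha\in(0,1)$, SONAR ever reports a leak with probability at most $\alpha$.
\end{thm}

Neither assumption is needed for this statement.

\subsection{Analysis under the Alternative Hypothesis}

\begin{thm}[Optimal sample size]\label{thm:main}
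Let the device satisfy Assumption~\ref{as:switch}, and let $\eps>0$.
\begin{enumerate}
\item[(a)] There is a constant $A$ such that, for all $n$ and $\alpha$, every level-$\alpha$ test satisfies
\[
\PP(\tau\le n)\le\alpha\,e^{\Gamma_n+\eps n}+A\sqrt{\kappa_n/n}.
\]
\item[(b)] For all sufficiently large $n$, SONAR satisfies $\PP(L_n<\Gamma_n-\eps n)\le e^{-\sqrt n}$.
\item[(c)] Suppose that the device lies in one recurrent system with $C_\Delta>0$, and put $n_\alpha=\log(1/\alpha)/C_\Delta$. As $\alpha\to0$, the largest power of a level-$\alpha$ test within $(1-\eps)n_\alpha$ measurements tends to $0$, and SONAR's power within $(1+\eps)n_\alpha$ measurements tends to $1$. Both the infimum of $\E\tau$ over level-$\alpha$ tests and SONAR's $\E\tau$ equal $(1+o(1))n_\alpha$.
\end{enumerate}
\end{thm}

The tests in (a) may be designed for the particular device, including its switching times.

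Next we identify the systems with $C_\Delta=0$. For $W\in\W$, let $W^{(j)}\in\W$ be the device obtained by submitting $j$ uniform inputs and discarding the answers. A \emph{steady state} of $\W$ is a pointwise limit point of $n^{-1}\sum_{j<n}W^{(j)}$ for some $W\in\W$. One exists by compactness.

\begin{thm}[Completeness]\label{thm:complete}
Let $W^\infty$ be any steady state of a recurrent system. Then $C_\Delta=0$ if and only if $W^\infty$ is negligible.
\end{thm}

Hence SONAR eventually detects every violation that persists in the steady state, whatever its form.

An \emph{attack} targets a key $K$ that is uniform on $\{1,\dots,M\}$. It has coins $\omega$, and the class of each query may be any function of $K$, $\omega$ and the earlier timings. This includes adaptive oracle attacks as well as covert channels. The guess $G(\omega,t_1,\dots,t_n)$ uses only the coins and the timings. The attack \emph{succeeds robustly} if $G(\omega,u)=K$ for every integer vector $u$ with $t_i\le u_i\le t_i+\Delta$ for all $i$. For $\Delta=0$ this is ordinary success.

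\begin{thm}[Testers and attackers]\label{thm:attack}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:switch}, an attack with $n$ queries succeeds robustly with probability at most $e^{\Gamma_n+\eps n}/M+A\sqrt{\kappa_n/n}$.
\item[(b)] Let $\Delta=0$. There is an attack, not depending on the system, whose success probability after $\lceil(1+\eps)\log M/C_0\rceil$ queries tends to $1$ as $M\to\infty$, on every device in a recurrent system with $C_0>0$.
\end{enumerate}
\end{thm}

Thus $C_0$ is the feedback capacity of the timing channel, with shared randomness. For $\Delta>0$ we claim only that $C_\Delta$ bounds the rate of robust attacks.

Finally, small evidence certifies a small leakage rate, uniformly over a family of machines.

\begin{thm}[Reversed hypotheses]\label{thm:reverse}
Let $\mathcal Q$ be a compact set of kernels $Q(t,s'\mid s,b)$ on a fixed finite state set, each with a strongly connected transition graph. For every $\eps>0$ there is $n_0$ such that, for all $Q\in\mathcal Q$, all initial states and all $n\ge n_0$,
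\[
\PP\big(C_\Delta\le L_n/n+\eps\big)\ge1-e^{-\sqrt n}.
\]
\end{thm}

\section{Illustration of Contributions}

\paragraph{Independent Measurements}
Without memory, the rate is the distance to SILENT's null hypothesis. Write $q_k^P$ for the $k$-quantile of $P$ and $\mathrm{KL}$ for relative entropy.

\begin{prop}\label{prop:iid}
For two classes with independent timings of laws $P_X$ and $P_Y$,
\[
C_\Delta=\min\Big\{\max\big(\mathrm{KL}(P_X\|P),\,\mathrm{KL}(P_Y\|P')\big):\ \sup_{0<k<1}|q^P_k-q^{P'}_k|\le\Delta\Big\},
\]
where $P$ and $P'$ range over distributions on $\T$.
\end{prop}

The hardest null device is then itself memoryless. To first order, protection against arbitrary drift and dependence costs no extra measurements in this case.

\paragraph{The Schedule Matters}
The throttling device of Section~\ref{sec:examples} is a strongly connected machine with $m$ states. Repeating each key bit $m$ times is a robust attack, so Theorem~\ref{thm:attack} gives $C_\Delta\ge(\log2)/m$. SONAR therefore needs at most $(1+o(1))\,m\log_2(1/\alpha)$ measurements on average.

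Now restrict the tester to independent uniform inputs. Compare the device with one that ignores its inputs and answers $\mu$ independently with probability $2^{-m}$, and $0$ otherwise. By the law of large numbers, the log-likelihood ratio per query tends to the binary entropy of $2^{-m}$, which is at most $(m+1)2^{-m}$. By inequality~\eqref{eq:change} below, every such test needs at least $(1-o(1))\,2^m\log(1/\alpha)/(m+1)$ measurements. Random interleaving can thus lose an exponential factor in $m$, whichever statistic is used.

\paragraph{Limitations}
Some recurrence assumption is necessary, as the password channels in~\cite{lomnitz} show. Take two devices whose first input decides whether they leak forever or always answer $0$, with opposite passwords. Every level-$\alpha$ test has power at most $1/2+\alpha$ on one of them.

The point at which our asymptotics apply depends on the device and on the list, and it can be enormous. Part of this is unavoidable. If a machine answers $0$ until it receives a secret random word of $\ell$ bits, then $n$ queries find the word with probability at most $n2^{-\ell}$. We make no optimality claim for fixed $\alpha$.

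\section{Related Work}

\paragraph{Statistical Techniques}
Tools such as dudect~\cite{dudect} and RTLF~\cite{rtlf} compare the timing distributions of input classes, and randomizing the order of the classes is established practice. The threshold $\Delta$ in this setting and the questions we study come from~\cite{silent}. Feretzakis and Papaspyridis~\cite{peeking} apply anytime-valid tests to electromagnetic leakage.

\paragraph{Sequential Testing}
The game between an experimenter and a null hypothesis goes back to Chernoff~\cite{chernoff}. Lemma~\ref{lem:dual}(iii) is the reverse information projection of~\cite{safe,numeraire}, for which we include the short finite proof. Ramdas~\cite{ramdas} gives log-optimal two-sample tests, and Modak et al.~\cite{modak} study error exponents for memoryless channels with adversarial states. Trying the most optimistic member of a countable list until it fails is a known device in universal reinforcement learning; see Ryabko and Hutter~\cite{ryabko}.

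\paragraph{Channels with Memory}
The link between codes and tests against input-independent channels is classical; see~\cite{ppv}. For $\Delta=0$, definition~\eqref{eq:rate} is a duality bound of the kind studied in~\cite{huleihel}. Permuter, Weissman and Goldsmith~\cite{pwg} bound the feedback capacity of finite-state channels, and their bounds meet for indecomposable channels whose state is unaffected by the input. Strongly connected channels are treated in~\cite{trapdoor} when the state can be computed from the transcript and a known initial state. Lomnitz and Feder~\cite{lomnitz} give a universal scheme that matches block codes on channels with fading memory. Our setting has a tolerance $\Delta$, allows hidden memory that does not fade, and compares against fully adaptive strategies.

\section{Conclusion}

For recurrent systems and small false positive rates, one number governs the cost of finding a timing leak above $\Delta$. A test that knows nothing about the implementation pays only this cost, to first order, and its level survives arbitrary drift. The same number bounds the speed of every attack that tolerates delays of $\Delta$.

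\paragraph{Future Work}
Algorithm~\ref{alg:sonar} keeps its level with any list of probes. A practical version needs a short list that is nearly optimal for caches, predictors and frequency scaling. It would also be useful to find the optimal rate when the load switches in reaction to the tester.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Three Lemmas}

Fix a system $\W$ and write $C=C_\Delta(\W)$. Let $\lambda$ be a finitely supported distribution on pairs $(\pi,W)$ with $W\in\W$. Under $\PP_\lambda$, we draw $(\pi,W)\sim\lambda$ and run $\pi$ on $W$. This is an ideal experiment in which the tester may choose the condition of the device. Put $c_0=0$ and
\[
e_n(\lambda)=\min_{V\in\N}\E_\lambda\log\frac{W(X^n)}{V(X^n)}.
\]
The minimum is attained by lower semicontinuity, and it is finite because $U\in\N$.

\begin{lem}[Duality]\label{lem:dual}
\leavevmode
\begin{enumerate}
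\item[(i)] $c_{k+l}\le c_k+c_l$ and $e_{k+l}(\lambda)\le e_k(\lambda)+c_l$.
\item[(ii)] $\sup_\lambda e_n(\lambda)=c_n$.
\item[(iii)] Let $V_n$ attain $e_n(\lambda)$, and set $f_n(W,x)=W(x)/V_n(x)$, with value $0$ if $W(x)=0$. For every $V\in\N$ we have $\E_\lambda[V(X^n)/V_n(X^n)]\le1$. If $(\pi,W)\sim\lambda$ but $\pi$ is run on $V$, then $\E f_n(W,X^n)\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $V''$ act as $V\in\N$ for $k$ queries and as an independent $V'\in\N$ afterwards. Write $h=X^k$, and let $\pi_h$ be the strategy followed after $h$. The chain rule gives
\[
D_{k+l}(\pi,W,V'')=D_k(\pi,W,V)+\E_{\pi,W}D_l(\pi_h,W_h,V').
\]
Since $W_h\in\W$, both claims follow by optimizing over $V'$ and $V$.

(ii) Clearly $e_n(\lambda)\le c_n$. We use Fan's minimax theorem~\cite{fan}: if a real function is convex and continuous in a variable from a compact convex set, and concave in a second variable from a convex set, then the minimum over the first commutes with the supremum over the second. For $0<\eta<1$, apply it to $\E_\lambda\log(W/V)$ with $V$ in $\N_n^\eta=(1-\eta)\N_n+\eta U\subset\N_n$. This yields
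\[
c_n\le\sup_\lambda\min_{V\in\N_n^\eta}\E_\lambda\log\frac{W(X^n)}{V(X^n)}\le\sup_\lambda e_n(\lambda)-\log(1-\eta).
\]
Let $\eta\to0$.

(iii) As $e_n(\lambda)$ is finite, $V_n(X^n)>0$ almost surely under $\PP_\lambda$. Along $(1-\theta)V_n+\theta V$, the objective has right derivative $1-\E_\lambda[V/V_n]$ at $\theta=0$, and this must be nonnegative. Both expectations in the statement equal the $\lambda$-average of $\sum_xW(x)V(x)/V_n(x)$, where $x$ ranges over the transcripts of length $n$ that follow $\pi$ and have $W(x)>0$.
\end{proof}

\begin{lem}[Imitation]\label{lem:imitate}
For every $\eps>0$ there are a strictly positive $V\in\N$ and a constant $A$ such that, for all $W\in\W$, all $\pi$ and all $n\ge1$,
\[
\E_{\pi,W}\Big(\log\frac{W(X^n)}{V(X^n)}-n(C+\eps)\Big)_+\le A\sqrt n.
\]
\end{lem}

\begin{proof}
Choose $\ell$ with $c_\ell+1\le\ell(C+\eps)$. Take a device within $1/4$ of the infimum defining $c_\ell$, and let $V^\circ$ be its average with $U$. Then $V^\circ\ge\frac12|\T|^{-\ell}$ on transcripts of length at most $\ell$. Since $1/4+\log2<1$,
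\begin{equation}\label{eq:block}
\sup_{\pi,\;W\in\W}D_\ell(\pi,W,V^\circ)\le\ell(C+\eps).
\end{equation}
Let $V$ run independent copies of $V^\circ$ on consecutive intervals of length $\ell$.

The log-likelihood ratio is a sum over these intervals. Given the past, each complete term has mean at most $\ell(C+\eps)$ by~\eqref{eq:block}. Its conditional second moment is bounded in terms of $\ell$ and $|\T|$, because $V^\circ$ is bounded below and $y\log^2y\le1$ on $[0,1]$. Subtracting the conditional means leaves a martingale with second moment $O(n)$. The last, incomplete term is at most $\log(2|\T|^\ell)$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lem}[Restarts attain the rate]\label{lem:probe}
If $\W$ is recurrent and $0<r<C$, then some probe with rational coin probabilities and payoffs earns rate $r$ on $\W$.
\end{lem}

\begin{proof}
Let $g$ and $\delta$ be as in Assumption~\ref{as:rec}. Fix $\rho\in(r,C)$ and an integer $d$ with
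\begin{equation}\label{eq:d}
(\rho-r)\,d\,\delta/2\ge r+1.
\end{equation}
We let $w\to\infty$ with $d$ fixed. For each $w$, Lemma~\ref{lem:dual}(ii) provides $\lambda$ with $e_{dw}(\lambda)\ge c_{dw}-1$. Let $f_k$ be the statistics of Lemma~\ref{lem:dual}(iii) for this $\lambda$. Below, $k$ ranges over $w,2w,\dots,dw$.

\emph{Step 1: every prefix is nearly optimal.} By Lemma~\ref{lem:dual}(i) and $c_n/n\to C$,
\begin{equation}\label{eq:prefix}
\E_\lambda\log f_k=e_k(\lambda)\ge c_{dw}-c_{dw-k}-1=kC-o(w).
\end{equation}

\emph{Step 2: the evidence concentrates.} For $\eps>0$, take $V$ and $A$ from Lemma~\ref{lem:imitate}. They do not depend on $w$ or $\lambda$. Write $\log f_k=\log(W/V)+\log(V/V_k)$. Using $(\log y)_+\le y$ and Lemma~\ref{lem:dual}(iii), we get
\[
\E_\lambda(\log f_k-kC)_+\le\eps k+A\sqrt k+1.
\]
As $\eps$ is arbitrary, the left side is $o(w)$. Together with~\eqref{eq:prefix}, this gives
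\[
\E_\lambda(kC-\log f_k)_+=\E_\lambda(\log f_k-kC)_++kC-e_k(\lambda)\le o(w).
\]
Markov's inequality shows $\PP_\lambda(f_k<e^{\rho k})\to0$. Hence, for large $w$, the ideal experiment passes all $d$ checks with probability at least $1-\delta/2$. Consequently, the pairs $(\pi,W)$ for which
\begin{equation}\label{eq:good}
\PP_{\pi,W}(\text{all $d$ checks pass})\ge1-\delta
\end{equation}
have $\lambda$-mass at least $1/2$.

\emph{Step 3: Algorithm~\ref{alg:probe} is a probe.} If the real device $V$ is negligible, so is $V^\sharp$. By Lemma~\ref{lem:dual}(iii) and Markov's inequality, $\PP(J\ge j)\le e^{-\rho jw}$ for $0\le j\le d$. Therefore
\[
\E_VF\le\frac1{d+1}\sum_{j=0}^d\PP(J\ge j)\,e^{\rho jw}\le1.
\]

\emph{Step 4: it earns rate $r$.} Let the real device be any $W'\in\W$. For each pair satisfying~\eqref{eq:good}, recurrence shows that all checks pass on $(W')^\sharp$ with probability at least $\delta$. Thus $\E J\ge d\delta/2$. The probe uses $N\le2g+(J+1)w$ real measurements. By~\eqref{eq:d},
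\begin{align*}
\E_{W'}[\log F-rN]&\ge(\rho-r)\,w\,\E J-r(w+2g)-\log(d+1)\\
&\ge w-2gr-\log(d+1).
\end{align*}
This bound does not depend on $W'$, and it is positive for large $w$. Fix such a $w$.

Finally, replace the positive coin probabilities by rational probabilities within a factor $1\pm\eta$. Make each payoff rational by multiplying it by a number in $[1-2\eta,1-\eta]$. The null expectation is then at most $(1+\eta)(1-\eta)\le1$. The expectation in~\eqref{eq:earn} changes by $O(\eta)$, uniformly in the device, so it stays bounded away from zero for small $\eta$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Given all coins used so far and the transcript, the device is again negligible. Within a block, the running product of the payoffs is therefore a nonnegative supermartingale. So the block passes with conditional probability at most $e^{-ri}$. A block multiplies $e^L$ by $e^{ri}/2$ if it passes and by $1/2$ otherwise. This factor has conditional mean at most $1$. Apply Ville's inequality to $e^L$ at the ends of the blocks.
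\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For any strictly positive $V\in\N$, put $Z_n=\log(W(X^n)/V(X^n))$. The coins of a test have the same law on both devices, so $e^{Z_n}$ is the likelihood ratio of everything it has seen. Hence, for any $a$, a level-$\alpha$ test satisfies
\begin{equation}\label{eq:change}
\PP_W(\tau\le n)\le e^a\,\PP_V(\tau\le n)+\PP_W(Z_n>a)\le\alpha e^a+\PP_W(Z_n>a).
\end{equation}
The same holds if $V$ is positive only on the transcripts that are possible under $W$.

Apply Lemma~\ref{lem:imitate} with $\eps/2$ to each regime, and let $A'$ be the largest of the constants. Let $V$ start a fresh copy of the appropriate imitation on each segment. The segments are deterministic, so $V\in\N$. Let $n_1,\dots,n_{\kappa_n}$ be their lengths within $\{1,\dots,n\}$. Conditioning on the coins and on the past at the start of each segment gives
\[
\E_W(Z_n-\Gamma_n-\eps n/2)_+\le A'\sum_j\sqrt{n_j}\le A'\sqrt{\kappa_nn}.
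\]
Take $a=\Gamma_n+\eps n$ in~\eqref{eq:change} and use Markov's inequality. The claim follows with $A=2A'/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $\eta=\eps/5$ and $H=1+\log|\T|$. For each regime $q$, designate a rate $r\ge C_\Delta(\W^q)-\eta$. If $C_\Delta(\W^q)\le\eta$, take $r=0$. Otherwise, use Lemma~\ref{lem:probe} to designate a list entry whose probe earns its claimed rate $r$ on $\W^q$.

\emph{One block.} Consider a block of length $i$ that lies inside one segment and runs the designated entry of its regime. Let $N^*$ be the maximal length of the probe, and let $a>0$ be the infimum in~\eqref{eq:earn}. The repetitions use more than $i-N^*$ measurements, so their number lies between $i/N^*-1$ and $i$. The terms $\log F-rN$ are bounded and have conditional mean at least $a$.

If the block fails, these terms sum to less than $rN^*$. Their centered sum is then below $rN^*-a(i/N^*-1)$. By Azuma's inequality, this has conditional probability at most $e^{-ci}$ for large $i$, with a constant $c>0$.

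\emph{One phase.} Call a phase \emph{regular} if it lies inside one segment and its index is at least a constant $i_0$. Call a regular phase \emph{unlucky} if the designated entry fails one of its blocks. When $r=0$, no phase is unlucky. Choose $i_0$ so large that all designated entries are among the first $i_0$, and that for $i\ge i_0$ the block estimate holds,
\[
i^2e^{-ci}\le\eta/H,\qquad\text{and}\qquad(r+1)/i\le\eta\ \text{ for every designated }r.
\]
A regular phase is then unlucky with conditional probability at most $\eta/H$.

Suppose that it is not unlucky and $r>0$. The selection never moves past the designated entry. So fewer than $i$ blocks fail, and all other blocks pass with a claimed rate of at least $r$. The phase increases $L$ by at least
\[
(i^2-i)\,ri-i^2\log2\ \ge\ i^3(r-\eta)\ \ge\ i^3\big(C_\Delta(\W^q)-2\eta\big).
\]
The same bound holds trivially when $r=0$. In any other phase, complete or not, $L$ falls behind $\Gamma$ by at most $H$ per measurement.

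\emph{All phases.} The phases occupy deterministic intervals, and those that start by time $n$ have length $O(\log n)$. The irregular phases and the last incomplete phase therefore cover $O(1)+O(\kappa_n\log n)=o(n)$ measurements.

The squared lengths of the complete phases sum to $O(n\log n)$. By Azuma's inequality, the unlucky phases cover more than $2\eta n/H$ measurements with probability at most $\exp(-c'n/\log n)$, for a constant $c'>0$. Outside this event,
\[
L_n\ge\Gamma_n-2\eta n-2\eta n-o(n)\ge\Gamma_n-\eps n
\]
for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We may assume $\eps<1$. Apply (a) with $\eps C_\Delta$ in place of $\eps$ and with $n=\lfloor(1-\eps)n_\alpha\rfloor$. It gives $\PP(\tau\le n)\le\alpha^{\eps^2}+A/\sqrt n\to0$, uniformly over level-$\alpha$ tests. Hence $\inf\E\tau\ge(1-o(1))n_\alpha$.

For SONAR, fix $\eta\in(0,C_\Delta)$. By (b), $\PP(\tau>n)\le e^{-\sqrt n}$ for all $n\ge\max\{n_0,\log(1/\alpha)/(C_\Delta-\eta)\}$, where $n_0$ does not depend on $\alpha$. Taking $\eta$ small proves the claim on the power. Summing over $n$ and letting $\eta\to0$ proves the claim on $\E\tau$.
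\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Suppose $C_\Delta>0$. Lemma~\ref{lem:probe} gives a probe with $\inf_{W\in\W}\E_W\log F>0$. This expectation is continuous in the device, and $W^\infty$ is a limit of members of $\W$. So $\E_{W^\infty}\log F>0$. On a negligible device, Jensen's inequality gives $\E\log F\le0$. Hence $W^\infty\notin\N$.

Conversely, suppose $W^\infty\notin\N$. Then for some $k$ its restriction lies outside the polytope $\N_k$. Separate the two by a linear functional, and absorb the threshold using $\sum_{|x|=k}V(x)=|\B|^k$, which holds for every device $V$. After rescaling, we obtain a function $\psi$ on transcripts of length $k$ with $|\psi|\le1$. Under uniform inputs, it has mean at most $0$ on every negligible device and mean $\beta>0$ on $W^\infty$.

Submit $n+k-1$ independent uniform inputs, and reject if the average of $\psi$ over the $n$ windows of length $k$ is at least $\beta/2$. Group the windows by their starting point modulo $k$. On a negligible device, the terms of each group have conditional mean at most $0$ given the earlier terms of that group. By Azuma's inequality, the test has level at most $ke^{-cn}$ for some $c>0$.

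Let $W$ be the device that defines $W^\infty$. On $W$, the mean of the average tends to $\beta$ along a subsequence. The average is at most $1$, so the power is eventually at least $\beta/3$ along that subsequence. If $C_\Delta=0$, this contradicts Theorem~\ref{thm:main}(a) with $\eps<c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
(a) A tester can draw $K$ and $\omega$, run the attack, and reject if it succeeds robustly. Consider a negligible device with response function $v$, and put $u_i=\max_{b\in\B^i}v_i(b)$. Then $t_i\le u_i\le t_i+\Delta$, and $(\omega,u)$ is independent of $K$. Robust success implies $G(\omega,u)=K$, which has probability at most $1/M$. So the test has level $1/M$, and Theorem~\ref{thm:main}(a) applies.

(b) Let $\omega_1,\dots,\omega_M$ be independent coin sequences for SONAR, and put $\alpha=1/(M\log M)$. Choose the inputs by running SONAR with coins $\omega_K$, without stopping. To guess, replay SONAR with each $\omega_j$ on the observed timings, and output the least $j$ whose replay has reported a leak.

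Since $\log(1/\alpha)=(1+o(1))\log M$, Theorem~\ref{thm:main}(c) shows that replay $K$ has reported with probability tending to $1$. Given $K$, the timings are independent of $\omega_j$ for each $j\ne K$. Replay $j$ thus faces a device that ignores its inputs, which is negligible. By Theorem~\ref{thm:null}, some wrong replay reports with probability at most $M\alpha\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Put $\eta=\eps/5$ and fix $Q\in\mathcal Q$. Its system consists of the mixtures of the devices $Q_s$ started in the states $s$. Choose $\ell$ and $V^\circ$ as in~\eqref{eq:block}, with $\eta/4$ in place of $\eps$. Since $D_\ell$ is convex in the device, every kernel $Q'$ satisfies
\[
C_\Delta(Q')\le\frac1\ell\max_{s,\pi}D_\ell(\pi,Q'_s,V^\circ).
\]
The right side is a maximum of finitely many continuous functions of $Q'$. So $C_\Delta(Q')\le C_\Delta(Q)+\eta/2$ near $Q$.

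If $C_\Delta(Q)\le\eta/2$, designate $r=0$. Otherwise, designate a list entry that earns its claimed rate $r>C_\Delta(Q)-\eta/2$ on $Q$. For this probe, the infimum in~\eqref{eq:earn} is a minimum of finitely many polynomials in $Q'$, so it is bounded away from zero near $Q$. In both cases $r\ge C_\Delta(Q')-\eta$ on a neighbourhood of $Q$.

Finitely many such neighbourhoods cover $\mathcal Q$. The constants in the proof of Theorem~\ref{thm:main}(b) depend on the device only through the designated entries, the lower bounds $a$, and $\kappa_n$, which equals $1$ here. They can therefore be chosen uniformly over $\mathcal Q$.
\end{proof}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:machines}]
A continuation of a mixture is a mixture of continuations, so the convex hull $\W$ is a system. Let $S$ be the number of states. Choose $g\ge S$ with $2S\varphi\le1/4$, where $\varphi=\varphi(g)$. Put
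\[
c=\frac{|\T|^{-g}\,(p/|\B|)^{2g}}{g+1},\qquad\delta=c/4.
\]

Each member of $\W$ is a finite mixture of \emph{components}. In a component, the machine is in a fixed state $s_0$ after a fixed number $n_0$ of steps, and the law of the environment is reweighted by a function of $\xi_1,\dots,\xi_{n_0}$. For each $\gamma\ge g$, the law of $(\xi_i)_{i>n_0+\gamma}$ is then within total variation distance $\varphi$ of the stationary law $\nu$.

Fix $\pi$ and $E$. For $y\in\T^g$, let $a(y,s,\zeta)$ be the probability of $E$ when the first $g$ answers are $y$ and the machine then runs from state $s$ in the environment sequence $\zeta$. Set
\[
\psi_s(\zeta)=\min\Big\{1,\sum_ya(y,s,\zeta)\Big\}.
\]
In a component of $W$, and given the environment, $E$ has probability at most $\sum_s\psi_s((\xi_i)_{i>n_0+g})$. So $\PP_{\pi,W}(E)\ge1-\delta$ implies
\[
\sum_s\int\psi_s\,d\nu\ge1-\delta-S\varphi.
\]

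Now take a component of $W'$. For each $s$, the graph has a walk from $s_0$ to $s$ of some length $\gamma_s\in[g,2g]$: follow any $g$ edges, and then a shortest path. Whatever the environment, the shuffle has length $\gamma_s$ and ends in $s$ with probability at least $(p/|\B|)^{2g}/(g+1)$. These events are disjoint for different $s$, and each invented answer vector $y$ has probability $|\T|^{-g}$. Averaging over the environment and the components gives
\[
\PP_{\pi,(W')^\sharp}(E)\ge c\sum_s\Big(\int\psi_s\,d\nu-\varphi\Big)\ge c\,(1-\delta-2S\varphi)\ge\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
The system consists of one device and is recurrent by Proposition~\ref{prop:machines}. The set $\N_1$ consists of the pairs $(P,P')$ that admit a coupling within distance $\Delta$. Such a coupling keeps all quantiles within $\Delta$, and the quantile coupling proves the converse. So the stated minimum equals $c_1$, and $C_\Delta\le c_1$.

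For the other direction, fix $\lambda$ and $\eps>0$. Draw the inputs independently according to $\lambda$, and multiply the $n$ values of $f_1$. By Lemma~\ref{lem:dual}(iii), the product is a supermartingale on every negligible device. Rejecting when it exceeds $e^{n(e_1(\lambda)-\eps)}$ thus has level $e^{-n(e_1(\lambda)-\eps)}$. By the law of large numbers, the power tends to $1$. Theorem~\ref{thm:main}(a) forces $C_\Delta\ge e_1(\lambda)-2\eps$. Lemma~\ref{lem:dual}(ii) now gives $C_\Delta\ge c_1$.
\end{proof}

\end{document}
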